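\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\uT}{u_{\mathrm{T}}}
\newcommand{\vT}{\tilde u_{\mathrm{T}}}
\newcommand{\vm}{\tilde u_{\mu}}
\newcommand{\tf}{t_{\mathrm{f}}}

\title{\LARGE \bf Trajectory Equivalence for Koopman-Bilinearized\\
Heating Systems via a Halving Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The temperature of a zone heated by a hydronic emitter depends nonlinearly
on the water flow. With wall temperatures treated as exogenous, Chanfreut,
Shakhesi, Lazar, and Heemels embedded these dynamics in an
infinite-dimensional bilinear system. They proved that the two systems have
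the same trajectories, provided the lifted state starts at the lift of a
physical state and satisfies a boundedness condition. We give a shorter and
more elementary proof of this equivalence. The forward direction is one
application of the product rule. The reverse direction follows from one
estimate: relative to explicit weights, any bound on the difference of two
lifted solutions with the same initial state can be halved. No decoupling
of the observables, change of lifted coordinates, or uniqueness theorem in
Banach spaces is needed. The argument covers every finite horizon, all
integrable inputs, and all lifted solutions that grow at most geometrically
in the observable index, uniformly in time. The same estimate shows that,
on each finite horizon, the temperature error of the truncated model decays
faster than every geometric sequence in the truncation order.
\end{abstract}

\section{INTRODUCTION}

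Predictive control of a hydronic heating system requires a model of the
heat delivered by each emitter. The standard effectiveness--NTU
model~\cite{bergman} is nonlinear in the water flow, which makes the
associated optimization expensive. Koopman bilinearization addresses such
difficulties by replacing the state with a family of observables that obey
bilinear equations~\cite{goswami}. Chanfreut, Shakhesi, Lazar, and
Heemels~\cite{source} constructed such a family for multi-zone buildings.
Their main theoretical result is that the construction is exact: the span
of the observables is invariant, and the original and lifted trajectories
correspond in both directions~\cite[Props.~1 and~4, Cor.~1]{source}.

The substance of this result is uniqueness for the lifted system. Its $p$th
equation contains both a coefficient of order $p$ and an infinite sum. The
proof in~\cite{source}, which is the only one we know of, has three stages.
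Two families of coordinates are decoupled and solved. The remaining family
is rescaled so that the unbounded coefficient cancels. The result is then
written as a differential equation in $\ell^\infty$, governed by a series
of shift operators, and the Picard--Lindel\"of theorem in Banach spaces is
applied. We replace all three stages by a direct estimate of the lifted
equations as they stand.

The technique behind this estimate is classical. Supremum norms with an
exponential weight in time are due to Bielecki~\cite{bielecki}. Letting the
exponent grow with the index is a form of Ovsyannikov's
method~\cite{ovsyannikov}, familiar from the hierarchies of kinetic
theory~\cite{ukai,golse}; see~\cite{friesen} for infinite linear systems.
We borrow the form of the weights, but use no theorem from these works.
Truncation estimates for related liftings, valid on restricted horizons or
under additional stability conditions, are given
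in~\cite{forets,chen,boreale}.

The model, the observables, and the equivalence statement are
from~\cite{source}. This paper contributes the following:
\begin{enumerate}
\item We give a self-contained proof of the equivalence, for integrable
inputs on any finite horizon. Uniqueness is obtained among solutions of
geometric growth, a class that contains the one in~\cite{source}. The only
auxiliary result is Lemma~\ref{lem:half}, whose proof integrates a single
inequality.
\item With the same lemma, we show that the temperature predicted by the
truncated model converges to the true one on every finite horizon. The
trajectory bound of~\cite[Prop.~3]{source} does not give this conclusion.
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:koop} proves
the equivalence and states the truncation results, and
Section~\ref{sec:concl} concludes. The appendix contains the truncation
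proofs and a supplement on the class of solutions.

\section{Modeling}\label{sec:model}

\subsection{Thermal model}
In the prediction model of~\cite{source}, the air temperature $x$ of a zone
obeys
\begin{equation}\label{eq:zone}
\begin{split}
\dot x&=f_0+w,\\
f_0&:=ax+b\,m\,(1-e^{-c/m})(\uT-x).
\end{split}
\end{equation}
Here $a\in\mathbb R$ and $b,c>0$ are constants, $\uT$ is the supply
temperature, and $m>0$ is the mass flow rate (written $\dot m$
in~\cite{source}). The exogenous signal $w$ accounts for the walls, the
weather, and the internal gains.

\subsection{Input reparameterization}
Put $\mu:=\log m$ and $\xi:=(x,\mu,\uT)\in\mathbb R^3$, and take as control
inputs the rates
\begin{equation}\label{eq:rates}
\dot\mu=\vm,\qquad \dot u_{\mathrm T}=\vT .
\end{equation}

\begin{assumption}\label{ass:inputs}
The signals $\vm$, $\vT$, and $w$ are integrable on $I=[0,\tf]$, where
$0<\tf<\infty$ is arbitrary.
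\end{assumption}

This assumption is in force throughout. A solution of a differential
equation has absolutely continuous coordinates and satisfies the equation
almost everywhere. Each $\xi(0)$ determines exactly one solution $\xi$ of
\eqref{eq:zone}--\eqref{eq:rates} on $I$, because $\mu$ and $\uT$ are found
by integration and \eqref{eq:zone} is then a scalar linear equation
for~$x$.

\begin{remark}\label{rem:zones}
It suffices to treat one zone. Once the inputs are fixed, neither the
original nor the lifted equations of~\cite{source} couple different zones,
and the shared variable $\uT$ obeys the same equation in all of them. The
hydraulic network only restricts which flows can be realized. Results for
the building follow by stacking the zones, and results for all $t\ge0$
follow because $\tf$ is arbitrary.
\end{remark}

\section{Exact Koopman-Bilinear Embedding}\label{sec:koop}

We write $|\cdot|$ for the maximum norm on $\mathbb R^3$ and $\|\cdot\|$
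for the induced matrix norm.

\subsection{Dictionary and bilinear system}
The lifting of~\cite{source} is $\psi=[\psi_p]_{p=0}^\infty$, where
\begin{equation}\label{eq:psi}
\psi_p(\xi):=m^{1-p}\eta,\qquad
\eta:=\begin{bmatrix}1&x&\uT-x\end{bmatrix}^\top .
\end{equation}
A general lifted state is a sequence $z=[z_p]_{p=0}^\infty$ of vectors
$z_p=[\phi_p\ \ \theta_p\ \ \chi_p]^\top$, not necessarily of the
form~\eqref{eq:psi}. The lifted system is
\begin{equation}\label{eq:lift}
\dot z_p=(1-p)\vm z_p+Hz_p+\beta\sum_{n=1}^\infty\alpha_n\chi_{p+n-1}
\end{equation}
for $p\in\mathbb N_0$, with $\alpha_n:=(-c)^n/n!$ and
\[
H:=\begin{bmatrix}0&0&0\\ w&a&0\\ \vT-w&-a&0\end{bmatrix},
\qquad
\beta:=\begin{bmatrix}0\\-b\\b\end{bmatrix}.
\]
This is~\cite[Eq.~(31)]{source} with its terms regrouped. We call the
equation for $z_p$ \emph{row $p$}. For fixed inputs, every row is linear
in~$z$.

A lifted trajectory has \emph{geometric growth} if there are $C\ge0$ and
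$R\ge1$ such that
\begin{equation}\label{eq:growth}
|\chi_p(t)|\le CR^p\quad\text{for all }p\in\mathbb N_0,\ t\in I.
\end{equation}
No bound is imposed on $\phi_p$ or $\theta_p$.

\subsection{Halving rule}
We compare $z_p$ with a weight whose growth rate is twice the total size of
the coefficients in row $p$. Given $R\ge1$, define
\begin{align}
Q&:=R\exp\Big(2\int_I|\vm|\,\mathrm ds\Big),\nonumber\\
\gamma_p&:=(p+1)|\vm|+\|H\|+b\,e^{cQ},\nonumber\\
W_p(t)&:=R^p\exp\Big(2\int_0^t\gamma_p\,\mathrm ds\Big).\label{eq:W}
\end{align}
These weights satisfy
\begin{equation}\label{eq:Wprop}
W_p\ge R^p,\qquad \dot W_p=2\gamma_pW_p,\qquad W_{p+1}\le QW_p
\end{equation}
on $I$, the last because $\gamma_{p+1}-\gamma_p=|\vm|$.

\begin{lemma}[Halving]\label{lem:half}
Let $M\ge0$, and let $z$ be a lifted trajectory with $|\chi_q|\le MW_q$ on
$I$ for all $q\in\mathbb N_0$. If $z$ satisfies row $p$ and $z_p(0)=0$,
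then $|z_p|\le\frac12MW_p$ on~$I$.
\end{lemma}

\begin{proof}
The number $K:=\max_I|z_p|/W_p$ is finite by continuity. We have
$|\chi_{p+n-1}|\le MQ^{n-1}W_p$ by~\eqref{eq:Wprop}, and
$\sum_{n\ge1}|\alpha_n|Q^{n-1}\le e^{cQ}$ since $Q\ge1$. Row $p$ therefore
gives
\begin{align*}
|\dot z_p|&\le\big((p+1)|\vm|+\|H\|\big)KW_p+b\,e^{cQ}MW_p\\
&\le\tfrac12\max\{K,M\}\,\dot W_p .
\end{align*}
Integrating from $0$ yields $|z_p|\le\frac12\max\{K,M\}W_p$. Thus
$K\le\frac12\max\{K,M\}$, which forces $K\le M/2$.
\end{proof}

\subsection{Equivalence of the trajectories}

\begin{proposition}[Trajectory equivalence]\label{prop:main}
Under Assumption~\ref{ass:inputs}, let $\xi$ solve
\eqref{eq:zone}--\eqref{eq:rates} on $I$. Then:
\begin{enumerate}
\item[(a)] The map $\psi$ is injective. On its range, the inverse is
$x=\theta_1$, $\mu=\log\phi_0$, $\uT=\theta_1+\chi_1$.
\item[(b)] The lift $\psi(\xi)$ solves~\eqref{eq:lift} and has geometric
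growth.
\item[(c)] If $z$ solves~\eqref{eq:lift}, has geometric growth, and
satisfies $z(0)=\psi(\xi(0))$, then $z=\psi(\xi)$ and $\xi=\psi^{-1}(z)$
on~$I$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is read off from $\psi_0=m\eta$ and $\psi_1=\eta$.

(b) Since $m(1-e^{-c/m})=-\sum_{n\ge1}\alpha_nm^{1-n}$, equations
\eqref{eq:zone}--\eqref{eq:rates} give
\begin{equation}\label{eq:eta}
\dot\eta=H\eta+\beta\sum_{n=1}^\infty\alpha_nm^{1-n}(\uT-x).
\end{equation}
By the product rule, $\dot\psi_p=(1-p)\vm\psi_p+m^{1-p}\dot\eta$. This is
row $p$, because $m^{1-p}m^{1-n}=m^{1-(p+n-1)}$. Condition~\eqref{eq:growth}
holds with the constants
\begin{equation}\label{eq:C0}
C_0:=\max_I m|\uT-x|,\qquad R_0:=\max\{1,\max_I m^{-1}\}.
\end{equation}

(c) The difference $d:=z-\psi(\xi)$ solves~\eqref{eq:lift}, vanishes at
$t=0$, and satisfies~\eqref{eq:growth} for some $C$ and $R$. Form the
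weights with this $R$. As $W_q\ge R^q$, Lemma~\ref{lem:half} applies to
every row of $d$ with $M=C$. Its conclusion lets us apply it again with
$M=C/2$, and so on. Hence $|d_p|\le2^{-j}CW_p$ for all $p$ and all
$j\ge1$, so $d=0$.
\end{proof}

\begin{remark}\label{rem:class}
Proposition~\ref{prop:main} contains~\cite[Prop.~4]{source}. There the flow
stays in an interval $[m_{\min},m_{\max}]\subset(0,\infty)$, and the
sequence $\zeta_p:=m^{p-1}\chi_p$ is required to lie in $\ell^\infty$. It
is treated as a solution of a differential equation in that space, so its
norm is bounded on $I$, say by $Z$. Then
\[
|\chi_p|\le Z\,m_{\max}\,m_{\min}^{-p},
\]
which gives~\eqref{eq:growth}. One could also read the requirement as
saying only that $\zeta(t)\in\ell^\infty$ for each separate $t$, with the
equations holding coordinatewise. This reading is not addressed
in~\cite{source}; Appendix~\ref{app:pointwise} shows that it admits no
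further solutions.
\end{remark}

The invariance statement~\cite[Prop.~1]{source} was not needed above, and
it follows from part~(b). Let $\mathcal S$ be the closed span of the
entries of all $\psi_p$ in $C^\infty(\mathbb R^3)$, with the topology of
locally uniform convergence of all derivatives.

\begin{corollary}[Invariance]\label{cor:inv}
The generators $f_0\partial_x$, $\partial_x$, $\partial_\mu$, and
$\partial_{\uT}$ map $\mathcal S$ into itself.
\end{corollary}

\begin{proof}
Apply part~(b) at $t=0$, with constant inputs and an arbitrary initial
state. It shows that
\[
(f_0\partial_x+w\,\partial_x+\vm\partial_\mu+\vT\partial_{\uT})\psi_p
\]
equals the right-hand side of~\eqref{eq:lift} at $z=\psi$. The entries of
this right-hand side lie in $\mathcal S$, since the factor $1/n!$ makes
$\sum_n\alpha_ne^{(2-p-n)\mu}(\uT-x)$ converge in
$C^\infty(\mathbb R^3)$. Taking $(w,\vm,\vT)$ to be zero and then each unit
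vector separates the four generators. Each is continuous on
$C^\infty(\mathbb R^3)$, so the inclusion extends from the observables
to~$\mathcal S$.
\end{proof}

In particular, the image of each observable lies in the closed span for any
weaker topology, such as that of pointwise convergence.

\subsection{Finite-dimensional truncation and error bounds}
The model of order $P\ge1$ keeps rows $0,\dots,P$ of~\eqref{eq:lift}, with
initial values $\psi_p(\xi(0))$, and sets $z_q=0$ for $q>P$. Let $z^{(P)}$
be the solution of this finite linear system, extended by these zeros. Its
temperature prediction $x^{(P)}$ is the second entry of $z_1^{(P)}$.

\begin{proposition}[Convergence]\label{prop:conv}
Under Assumption~\ref{ass:inputs}, fix $\rho>1$. Take $C_0,R_0$
from~\eqref{eq:C0}, and form the weights~\eqref{eq:W} with $R=\rho R_0$.
Then, for all $P\ge1$ and $t\in I$,
\[
|x(t)-x^{(P)}(t)|\le\tfrac12\,C_0W_1(t)\,\rho^{-P-1}.
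\]
\end{proposition}

The factor $C_0W_1$ does not depend on $P$, and $\rho$ is arbitrary. The
error thus decays faster than every geometric sequence, uniformly on $I$.
However, $W_1$ can be very large, so this is a statement about the rate
rather than a practical rule for choosing~$P$.

For completeness, we also recover the two bounds
of~\cite[Props.~2 and~3]{source} with their original constants. For
$0\le p\le P$, put $N_p:=P-p+1$. Along the exact lift, the part of the sum
omitted from row $p$ is
\begin{equation}\label{eq:rem}
r_p:=(\uT-x)\,m^{2-p}\sum_{n>N_p}\frac{(-c/m)^n}{n!}.
\end{equation}

\begin{proposition}[Remainder and trajectory bounds]\label{prop:bounds}
Under Assumption~\ref{ass:inputs}, suppose that
$0<m_{\min}\le m\le m_{\max}$ and $|\uT-x|\le\Delta_{\max}$ on $I$. Set
\begin{align*}
\nu&:=c/m_{\min}, &\bar M_p&:=\max\{m_{\min}^{2-p},m_{\max}^{2-p}\},\\
L&:=|a|+b\,m_{\max}e^{\nu}, &
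\bar\tau&:=\max_{t\in I,\ p\le P}m^{p-1}|r_p|.
\end{align*}
Then, for $0\le p\le P$ and $t\in I$,
\begin{align}
|r_p(t)|&\le\Delta_{\max}\bar M_p\frac{\nu^{N_p+1}}{(N_p+1)!}\,e^\nu,
\label{eq:rbound}\\
|x(t)-x^{(P)}(t)|&\le\frac{b\bar\tau}{L}\,(e^{Lt}-1).\label{eq:tbound}
\end{align}
For $p\ge2$, one has $\bar M_p\nu^{N_p+1}=m_{\min}^{-P}c^{P-p+2}$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:proofs}.

\begin{remark}
Bound~\eqref{eq:tbound} alone does not imply convergence. The term $p=P$ in
$\bar\tau$ equals $|\uT-x|\,\big(c-m(1-e^{-c/m})\big)$, which is
independent of $P$ and positive whenever $\uT\ne x$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}
For integrable inputs and lifted solutions of geometric growth, the
exactness of the bilinear heating model reduces to the product rule and one
halving estimate. The growth rate of the weights absorbs the coefficient of
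order $p$. In exchange, consecutive weights differ by a factor of up to
$Q$, and the factorial decay of $\alpha_n$ absorbs this factor whatever its
size. This is why the whole horizon can be treated at once. The same
estimate gives convergence of the truncated temperature predictions on
finite horizons.

A natural next step is to sharpen the constant in
Proposition~\ref{prop:conv}, for instance by using the thermal dissipation
of the zone, so that it can guide the choice of truncation order in a
predictive controller.

\appendix

Proposition~\ref{prop:conv} needs only Lemma~\ref{lem:half}. The other two
arguments below concern quantities defined through the rescaling
of~\cite{source}, and they use that rescaling. None of this material enters
the proof of Proposition~\ref{prop:main}.

For a lifted trajectory $z$, put $\varepsilon_q:=\eta-m^{q-1}z_q$, and
denote its third entry by $\varepsilon_{q,3}$. If $z$ satisfies row $p$ and
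$z_p(0)=\psi_p(\xi(0))$, then $\varepsilon_p(0)=0$, and \eqref{eq:eta}
gives
\begin{equation}\label{eq:eps}
\dot\varepsilon_p=H\varepsilon_p
+\beta\sum_{n=1}^\infty\alpha_nm^{1-n}\varepsilon_{p+n-1,3}.
\end{equation}
The first entry of $\varepsilon_p$ has zero derivative and so vanishes.
With the notation of Proposition~\ref{prop:bounds}, we therefore have
\begin{equation}\label{eq:coef}
|H\varepsilon_p|\le|a|\,|\varepsilon_p|,\qquad
\sum_{n=1}^\infty|\alpha_n|m^{1-n}\le m_{\max}e^\nu .
\end{equation}
We use Gr\"onwall's inequality in the following form. If $E\ge0$ is bounded
and measurable on $[s,t_1]$, and
$E(t)\le A+\int_s^t(LE+B)\,\mathrm d\sigma$ there, with $A,B\ge0$ and
$L>0$, then
\[
E(t)\le Ae^{L(t-s)}+\frac BL\big(e^{L(t-s)}-1\big).
\]

\subsection{Proofs of Propositions~\ref{prop:conv}
and~\ref{prop:bounds}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
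The difference $d:=\psi(\xi)-z^{(P)}$ satisfies rows $0,\dots,P$, with zero
initial values in those rows. Let $\chi_q$ be the third entry of $d_q$, and
put $M:=\sup_{q,t}|\chi_q(t)|/W_q(t)$. For $q>P$ we have
$d_q=\psi_q(\xi)$, so
\[
|\chi_q|/W_q\le C_0(R_0/R)^q\le C_0\rho^{-P-1}.
\]
The finitely many other ratios are continuous on $I$, so $M$ is finite. By
Lemma~\ref{lem:half}, those ratios are at most $M/2$. Hence
$M\le\max\{M/2,\,C_0\rho^{-P-1}\}$, which gives $M\le C_0\rho^{-P-1}$. The
lemma with $p=1$ now yields the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
This is a condensed form of the argument in~\cite{source}.
Bound~\eqref{eq:rbound} follows from~\eqref{eq:rem} and
$(N_p+1+j)!\ge(N_p+1)!\,j!$. For $p\ge2$ we have
$\bar M_p=m_{\min}^{2-p}$, which gives the last assertion.

Next, take $z=z^{(P)}$ in~\eqref{eq:eps}. Since $\varepsilon_q=\eta$ for
$q>P$, the terms of the sum with $n>N_p$ add up to $m^{p-1}r_p$.
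By~\eqref{eq:coef}, the continuous function
$E:=\max_{p\le P}|\varepsilon_p|$ satisfies
$E(t)\le\int_0^t(LE+b\bar\tau)\,\mathrm ds$. Gr\"onwall's inequality and
$|x-x^{(P)}|\le|\varepsilon_1|\le E$ give~\eqref{eq:tbound}.
\end{proof}

\subsection{Solutions bounded at each separate time}\label{app:pointwise}

This supplement settles the alternative reading mentioned in
Remark~\ref{rem:class}. The category argument is modeled on Boas's proof of
Pringsheim's analyticity criterion~\cite{boas}.

\begin{proposition}[Pointwise boundedness]
Under Assumption~\ref{ass:inputs}, let $z$ solve~\eqref{eq:lift} with
$z(0)=\psi(\xi(0))$. If $\sup_p m(t)^{p-1}|\chi_p(t)|$ is finite for every
$t\in I$, then it is bounded on $I$. Consequently, $z=\psi(\xi)$.
\end{proposition}

\begin{proof}
Define $L$ using the extreme values of $m$ on $I$. By~\eqref{eq:eps}, the
sum of the last two entries of $\varepsilon_p$ has zero derivative, so
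$|\varepsilon_p|=|\varepsilon_{p,3}|$. Thus $E:=\sup_p|\varepsilon_p|$ is
finite everywhere. It is lower semicontinuous, and
$|\dot\varepsilon_p|\le LE$ by~\eqref{eq:coef}. If $E$ is bounded between
two times $s$ and $t$, Gr\"onwall's inequality, applied in either time
direction, gives
\begin{equation}\label{eq:two}
E(t)\le e^{L\tf}E(s).
\end{equation}

Let $F\subset I$ be the closed set of points that have no neighborhood on
which $E$ is bounded. Then \eqref{eq:two} holds whenever $F$ has no point
strictly between $s$ and $t$. Indeed, $E$ is bounded on each compact
subinterval of that open interval, hence on all of it by~\eqref{eq:two},
and $E$ is finite at the two endpoints.

Suppose $F\ne\emptyset$. The closed sets $F\cap\{E\le j\}$,
$j\in\mathbb N$, cover $F$. By Baire's theorem, one of them has nonempty
interior in $F$. So there are $j$, $t_0\in F$, and $\delta>0$ such that
$E\le j$ at all points of $F$ within $2\delta$ of $t_0$. For $t\in I$
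within $\delta$ of $t_0$, let $s$ be a point of $F$ nearest to $t$. Then
$s$ is within $2\delta$ of $t_0$, and \eqref{eq:two} gives
$E(t)\le je^{L\tf}$. This contradicts $t_0\in F$.

Hence $F$ is empty, and $E$ is bounded on the compact interval $I$. So is
$\sup_pm^{p-1}|\chi_p|\le E+|\uT-x|$. As in Remark~\ref{rem:class}, $z$ has
geometric growth, and Proposition~\ref{prop:main}(c) applies.
\end{proof}

\end{document}
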